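# A Short Proof of Local Superlinear Convergence for the LSTRS Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the local convergence theorem of Rojas, Santos and Sorensen for their trust-region subproblem method, LSTRS. The theorem states that the two-point parameter update converges q-superlinearly near the multiplier of a boundary solution, provided the linear term is nonzero. Like the original analysis, ours assumes exact eigenpairs and, in the hard case, a safeguard equal to the smallest eigenvalue of the Hessian. One estimate, derived from the remainder formula for linear interpolation, covers the standard and hard cases together. We also show that local superlinear convergence persists with the computable safeguard of LSTRS, and that the local rate in the hard case is r-quadratic.

**AMS classification:** Primary 65F15; Secondary 65K05, 65H05

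**Key words and phrases:** Trust region, hard case, bordered matrix, secant method, superlinear convergence.

## 1 Introduction

Given a symmetric matrix $A\in\mathbb R^{n\times n}$, a vector $g\in\mathbb R^n$ and a radius $\Delta>0$, the *trust-region subproblem* is

$$\min\ \tfrac12x^TAx+g^Tx\quad\text{subject to}\quad\|x\|\le\Delta, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. It supplies the steps of trust-region methods and regularized solutions of ill-posed problems.

The method of Moré and Sorensen [5] solves (1) by factoring shifts of $A$. To avoid factorizations, Sorensen [11] and Rendl and Wolkowicz [7] border $A$ with $g$ and a scalar parameter, and tune the parameter until an eigenvector yields the solution. Both need separate steps for the so-called hard case. Rojas, Santos and Sorensen [8] designed one iteration, LSTRS, for all cases, and proved that it converges locally at a q-superlinear rate [8, Theorem 5.1]. Later work includes software for LSTRS [9], a solver based on a single generalized eigenproblem [1], and an extension of the approach of [7] to other regularization terms [12].

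The proof in [8] is the only one we know of this theorem. Its core, Lemma 5.6, rests on a family of pseudoinverse identities and takes several pages. It treats three cases, constructs neighborhoods that determine on which side of the smallest eigenvalue the predicted multiplier falls, and expands the update formula to exhibit cancellations.

In this work we prove the same theorem from two observations. First, the update is a linear interpolant plus a correction whose denominator is automatically at least $1/\Delta$. Second, the safeguard takes a minimum, and the optimality conditions say that a corresponding minimum is zero. We therefore never need to know whether the safeguard is active. The resulting estimate needs no pseudoinverse identities or constructed neighborhoods, and it holds on every compact interval that contains the multiplier and lies to the left of the first pole.

The ingredients are classical. Working with the reciprocal of the norm goes back to Reinsch [6] and Hebden [4]. Bounding a secant error by the product of the two previous errors is textbook material [2], and so is writing complementarity as a vanishing minimum [3]. The iteration and the theorem belong to [8]; our contribution is the proof and the two complements in §4.3.

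Section 2 reduces the problem to scalar functions, and Section 3 describes the iteration. Section 4 contains the convergence analysis, and Section 5 concludes.

## 2 Structure of the Problem

Throughout, $g\ne0$ and $x_*$ is a boundary solution of (1). Let $\delta_1<\dots<\delta_d$ be the distinct eigenvalues of $A$. By the standard optimality conditions [10], the Lagrange multiplier $\lambda_*\le0$ satisfies

$$(A-\lambda_*I)x_*=-g,\qquad\lambda_*\le\delta_1,\qquad\|x_*\|=\Delta. \tag{2}$$

Let $g_j$ be the orthogonal projection of $g$ onto the eigenspace of $\delta_j$, and put

$$\sigma=\min\{\delta_j\mid g_j\ne0\},\qquad J=(-\infty,\sigma).$$

All sums below run over the indices with $g_j\neq0$. For $\lambda\in J$ define

$$x(\lambda)=-(A-\lambda I)^\dagger g=-\sum_j\frac{g_j}{\delta_j-\lambda},\qquad r(\lambda)=\|x(\lambda)\|,\qquad w(\lambda)=\frac1{r(\lambda)},$$

$$h(\lambda)=\lambda-g^Tx(\lambda)=\lambda+\sum_j\frac{\|g_j\|^2}{\delta_j-\lambda}.$$

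These functions are smooth on $J$, even at eigenvalues of $A$ that lie in $J$. Since $r^2=\sum_j\|g_j\|^2/(\delta_j-\lambda)^2$, we have

$$r>0,\qquad r'>0,\qquad w'<0,\qquad h'=1+r^2>1. \tag{3}$$

Also, $h$ tends to $-\infty$ and $+\infty$ at the two ends of $J$, so it maps $J$ bijectively onto $\mathbb R$.

LSTRS works with the bordered matrices

$$B_\alpha=\begin{pmatrix}\alpha&g^T\\ g&A\end{pmatrix}.$$

The following facts are known (cf. [8, §3]); we include their proof.

**Lemma 2.1** *(i) The smallest eigenvalue of $B_\alpha$ with an eigenvector of the form $(1,x^T)^T$ is $\lambda=h^{-1}(\alpha)$. The corresponding $x$ of least norm is $x(\lambda)$.*

*(ii) We have $\lambda_*\in J$. The vector $y=x(\lambda_*)$ satisfies $\|y\|\le\Delta$, and $\|y\|<\Delta$ implies $\lambda_*=\delta_1$.*

**Proof.** (i) The eigenvalue equation reads $(A-\lambda I)x=-g$ and $\alpha=\lambda-g^Tx$. For $\lambda\in J$, the first equation has the solutions $x(\lambda)+z$ with $z\in\mathcal N(A-\lambda I)$, and any such $z$ is orthogonal to $g$ and to $x(\lambda)$. The second equation then reads $\alpha=h(\lambda)$, which has exactly one root in $J$.

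(ii) By (2), $\lambda_*\le\delta_1\le\sigma$ and $g\perp\mathcal N(A-\lambda_*I)$, so $\lambda_*\ne\sigma$. Since $y$ is the least-norm solution of $(A-\lambda_*I)x=-g$, we have $\|y\|\le\|x_*\|=\Delta$. If $\lambda_*<\delta_1$, the system is nonsingular and $y=x_*$. □

We call $\|y\|<\Delta$ the *hard case*, and we write $\alpha_*=h(\lambda_*)$.

## 3 The Algorithm

### 3.1 Choice of Interpolation Points

Given $\alpha_k$, the method takes the eigenpair of $B_{\alpha_k}$ described in Lemma 2.1(i):

$$\lambda_k=h^{-1}(\alpha_k),\qquad x_k=x(\lambda_k).$$

An implementation identifies this eigenpair by a numerical test. The local analysis in [8] takes it to be exact and correctly identified (see Lemma 5.4 and the sentence after (39) there), and so do we.

### 3.2 Interpolating Scheme

Write $a=\lambda_{k-1}$ and $b=\lambda_k$. For a smooth function $f$ on $J$, let

$$f[a,b]=\frac{f(b)-f(a)}{b-a},\qquad Lf(t)=f(a)+f[a,b](t-a),$$

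so that $Lf$ is the linear interpolant of $f$ at $a$ and $b$. The method predicts the multiplier by a secant step for the equation $w=1/\Delta$, and caps the prediction at an upper bound $\theta=\theta_k\ge\delta_1$:

$$Lw(s)=\frac1\Delta,\qquad t=\min\{s,\theta\}. \tag{4}$$

In [8], $t$ is called $\widehat\lambda$ and $\theta$ is called $\delta_U$. With $\omega=(b-t)/(b-a)$, the two-point update [8, (17)] is

$$\alpha_{k+1}=\omega\alpha_{k-1}+(1-\omega)\alpha_k+\frac{r(a)r(b)\,(r(b)-r(a))}{\omega r(b)+(1-\omega)r(a)}\,\frac{(a-t)(b-t)}{b-a}.$$

The first two terms add up to $Lh(t)$, and $\omega r(b)+(1-\omega)r(a)=r(a)r(b)\,Lw(t)$. Hence

$$\alpha_{k+1}=Lh(t)+\frac{r[a,b]}{Lw(t)}\,(t-a)(t-b). \tag{5}$$

Since $Lw$ has negative slope and $t\le s$,

$$Lw(t)\ge1/\Delta. \tag{6}$$

Thus the step is well defined. With the convention $f[a,a]=f'(a)$, formulas (4)–(6) and everything below also apply when $a=b$.

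As in [8, Theorem 5.1], we study iterates whose parameters are given by the two-point update, that is, by (4)–(5). The devices that LSTRS uses for globalization may replace this value, and they are not part of that theorem.

### 3.3 Safeguarding

The proof in [8] uses the *ideal safeguard* $\theta=\delta_1$ (Lemma 5.6 there, Cases 1.2 and 2). We need only the weaker condition

$$\theta\ge\delta_1,\qquad\text{with equality if }\|y\|<\Delta. \tag{7}$$

The computable bound used by LSTRS is treated in §4.3.

## 4 Convergence Analysis

We use the mean value theorem for $f[a,b]$ and the remainder formula

$$f(\lambda)-Lf(\lambda)=\tfrac12f''(\xi)(\lambda-a)(\lambda-b),\qquad\lambda\in J, \tag{8}$$

where $\xi$ lies in the smallest interval containing $a$, $b$ and $\lambda$. We write $e_k=|\lambda_k-\lambda_*|$. As in [2], q-superlinear convergence means that each error is at most $c_k$ times the preceding one, with $c_k\to0$.

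### 4.1 A Technical Lemma

**Lemma 4.1** *Let $K\subset J$ be a compact interval containing $\lambda_*$. There is a constant $C$, depending only on $A$, $g$, $\Delta$ and $K$, such that if $\lambda_{k-1},\lambda_k\in K$ and $\theta_k$ satisfies (7), then*

$$e_{k+1}\le C\,e_{k-1}e_k. \tag{9}$$

**Proof.** Put $E=e_{k-1}e_k$. The constants implied by $O(\cdot)$ depend only on $A$, $g$, $\Delta$ and $K$. The slopes $h[a,b]$ and $r[a,b]$ are $O(1)$, and $m=-w[a,b]\ge\min_K|w'|>0$. By (8),

$$Lw(\lambda_*)=1/\|y\|+O(E),\qquad Lh(\lambda_*)=\alpha_*+O(E).$$

Since $Lw(s)=1/\Delta$ and $Lw$ has slope $-m$,

$$s-\lambda_*=\frac{Lw(\lambda_*)-1/\Delta}{m}=p+O(E),\qquad p=\frac1m\left(\frac1{\|y\|}-\frac1\Delta\right). \tag{10}$$

By Lemma 2.1(ii) and (7), the numbers $p$ and $\theta-\lambda_*$ are nonnegative and at least one of them is zero. In other words, $\min\{p,\theta-\lambda_*\}=0$. Perturbing one argument of a minimum changes the minimum by no more than the perturbation, so

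$$t-\lambda_*=\min\{p+O(E),\ \theta-\lambda_*\}=O(E).$$

Because $K$ is bounded, it follows that $t-a=O(e_{k-1})$ and $t-b=O(e_k)$. Now (5) gives

$$\alpha_{k+1}-\alpha_*=\bigl(Lh(\lambda_*)-\alpha_*\bigr)+h[a,b]\,(t-\lambda_*)+\frac{r[a,b]}{Lw(t)}\,(t-a)(t-b).$$

Each of the three terms is $O(E)$, the last one by (6). Finally, $h'>1$ implies $e_{k+1}\le|\alpha_{k+1}-\alpha_*|$. □

### 4.2 Local Convergence Result

**Theorem 4.1 (cf. [8, Theorem 5.1])** *Let $\lambda_*$ be the multiplier of a boundary solution of (1), with $g\neq0$. There is a neighborhood $\mathcal B$ of $\lambda_*$ with the following property. Suppose that $\lambda_{i-1},\lambda_i\in\mathcal B$, and that for $k\ge i$ the parameter is updated by (4)–(5) with bounds $\theta_k$ satisfying (7), for instance $\theta_k=\delta_1$. Then*

*(i) $\lambda_k\in\mathcal B$ for all $k\ge i-1$, and $\{\lambda_k\}$ converges q-superlinearly to $\lambda_*$;*

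*(ii) $\{x_k\}$ converges q-superlinearly to $y=-(A-\lambda_*I)^\dagger g$.*

**Proof.** Take a compact interval $K\subset J$ with $\lambda_*$ in its interior, and let $C$ be given by Lemma 4.1. Choose $\rho>0$ so that $C\rho\le\frac12$ and $\mathcal B=[\lambda_*-\rho,\lambda_*+\rho]\subset K$.

If $\lambda_{k-1},\lambda_k\in\mathcal B$, then (9) gives $e_{k+1}\le e_k/2$. By induction the iterates stay in $\mathcal B$ and $e_k\to0$. The factor $Ce_{k-1}$ in (9) therefore tends to zero, which proves (i).

For (ii), the formula for $x(\lambda)$ gives

$$\|x(\lambda)-y\|^2=(\lambda-\lambda_*)^2\sum_j\frac{\|g_j\|^2}{(\delta_j-\lambda)^2(\delta_j-\lambda_*)^2}.$$

The sum is continuous and positive on $K$. Hence $c_1e_k\le\|x_k-y\|\le c_2e_k$ for some constants $c_1,c_2>0$, and

$$\|x_{k+1}-y\|\le(c_2C/c_1)\,e_{k-1}\,\|x_k-y\|.\qquad\square$$

### 4.3 The Hard Case

The proof of the theorem is complete. We add two results on the case $\|y\|<\Delta$, in which $\lambda_*=\delta_1$.

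LSTRS does not know $\delta_1$. It starts from an upper bound for $\delta_1$ and, before computing $\alpha_{k+1}$, sets

$$\theta_k=\min\{\theta_{k-1},\ u^TAu/u^Tu\}, \tag{11}$$

where $(\nu,u^T)^T$ is an eigenvector for the smallest eigenvalue of $B_{\alpha_k}$. Here $u\ne0$ because $g\neq0$. These bounds satisfy $\theta_k\ge\delta_1$, so Theorem 4.1 already covers them when $\|y\|=\Delta$.

In the hard case they can violate (9). Take $A=\operatorname{diag}(-1,1)$, $g=(0,1)^T$ and $\Delta=1$. Then $\lambda_*=-1$ and $w(\lambda)=1-\lambda$, and (4)–(5) give $\lambda_{k+1}=\min\{0,\theta_k\}$. While $\lambda_k<-1$, the Rayleigh quotient in (11) equals $1$. A nonnegative bound thus stays nonnegative, and $\lambda_{k+1}=0$ however close the previous iterates were to $-1$. So (7) cannot simply be dropped from Lemma 4.1. The next result shows that such a jump happens at most once.

**Proposition 4.1** *Suppose that $\|y\|<\Delta$ and that the iteration (4)–(5) uses the bounds (11). There is a neighborhood $\mathcal B'$ of $\lambda_*$ such that if $\lambda_{i-1},\lambda_i\in\mathcal B'$, then at most one later iterate lies outside the neighborhood $\mathcal B$ constructed above, and $\lambda_k\to\lambda_*$ and $x_k\to y$ q-superlinearly.*

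**Proof.** Suppose first that $\lambda_k>\delta_1$. The smallest eigenvalue $\mu$ of $B_{\alpha_k}$ satisfies $\mu\le\delta_1<\lambda_k$, so $\nu=0$ by Lemma 2.1(i). Then $Au=\mu u$, which forces $\mu=\delta_1$. Thus the bound (11) equals $\delta_1$ from step $k$ on.

Suppose next that $a,b\in\mathcal B$ and $a,b\le\delta_1$. Then $w(a),w(b)>1/\Delta$, so $t\in[\max\{a,b\},s]$. On this interval the right-hand side of (5) increases with $t$, by (3) and (6). Hence $\lambda_{k+1}$ lies between the value obtained with $\theta=\delta_1$ and the value obtained with $t=s$. This has two consequences.

- Both values depend continuously on $(a,b)$, so all such $\lambda_{k+1}$ lie in a fixed compact interval $K_1$ with $\mathcal B\subset K_1\subset J$.
- If $\lambda_{k+1}\le\delta_1$, then $\lambda_{k+1}$ is at least as close to $\lambda_*$ as the value obtained with $\theta=\delta_1$, so (9) holds.

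Let $C_1$ be the constant of Lemma 4.1 for $K_1$, let $|K_1|$ be the length of $K_1$, and put

$$D=\max\{1,C_1|K_1|\},\qquad\mathcal B'=\{\lambda\mid|\lambda-\lambda_*|\le\rho/D^2\}.$$

If (9) never fails for $k\ge i$, the proof of Theorem 4.1 applies unchanged. Otherwise, by the above, its first failure produces the first iterate $\lambda_q$ that exceeds $\delta_1$. We then have $e_{q-1}\le\rho/D^2$, $\lambda_q\in K_1$, and $\theta_k=\delta_1$ for $k\ge q$. Two applications of Lemma 4.1 on $K_1$ give

$$e_{q+1}\le De_{q-1}\le\rho/D,\qquad e_{q+2}\le De_{q+1}\le\rho.$$

Theorem 4.1 now applies from $\lambda_{q+1},\lambda_{q+2}$. □

**Proposition 4.2** *Suppose that $\|y\|<\Delta$. Under the hypotheses of Theorem 4.1, there is a constant $C'>0$ such that $e_{k+1}\le C'e_{k-1}^2e_k$ for all large $k$. Consequently, $\{\lambda_k\}$ and $\{x_k\}$ converge r-quadratically.*

**Proof.** In (10), $p$ is bounded away from zero and $E\to0$. Hence, for large $k$, we have $s>\delta_1$ and $t=\lambda_*$. By (5) and (8),

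$$\alpha_{k+1}-\alpha_*=\left(\frac{r[a,b]}{Lw(\lambda_*)}-\frac{h''(\xi)}2\right)(\lambda_*-a)(\lambda_*-b).$$

Since $h''=2rr'$ and $e_k\le e_{k-1}$, both terms in the first factor equal $r(\lambda_*)r'(\lambda_*)+O(e_{k-1})$. Their difference is $O(e_{k-1})$, which proves the estimate.

The numbers $d_k=C'e_{k-1}e_k$ tend to zero, and for large $k$ they satisfy $d_{k+1}\le d_k^2$ and $e_{k+1}\le d_k$. This is r-quadratic convergence of $\{\lambda_k\}$. It passes to $\{x_k\}$ because $\|x_k-y\|\le c_2e_k$. □

## 5 Conclusions

Written in the form (5), the two-point update of LSTRS can be analyzed like a secant method. The identity $\min\{p,\theta-\lambda_*\}=0$ replaces the case analysis of [8], and the bound $h'>1$ transfers the estimate from the parameter to the multiplier. The same formula explains why the update converges faster in the hard case: its correction term cancels the leading interpolation error.

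All results here are local and assume exact eigenpairs. We have not considered inexact eigensolvers or the separate global convergence statement [8, Theorem 5.2].
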